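# Agnostic Dimension Reduction with Queries under Every Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that finds a low-dimensional projection of the input that predicts an arbitrary bounded label almost as well as the best $k$-index model. Labels are accessed by queries, and the input may follow any log-concave distribution on $\mathbb R^n$ whose density can be evaluated. Against $L$-Lipschitz models, excess risk $\varepsilon$ is reached in dimension $\mathrm{poly}(k,1/\varepsilon,\log L,\log n)$. The same projection works for the squared loss and the zero-one loss. Earlier guarantees of this kind assume Gaussian inputs, and their dimension is polynomial in $L$.

## 1 Introduction

Many learning methods begin by replacing an input $X\in\mathbb R^n$ with its projection $X_V$ onto a small subspace $V$. For a label $y$, the ideal choice solves

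$$\min_{\dim V\le k}\ \mathbb E\big(y-\mathbb E[y\mid X_V]\big)^2. \tag{1}$$

This problem is nonconvex, so it is usually replaced by a spectral one. Writing $f(x)=\mathbb E[y\mid X=x]$, the active subspace method [1, 2] keeps the leading eigenvectors of

$$\mathbb E\big[\nabla f(X)\nabla f(X)^\top\big].$$

It minimizes an upper bound on (1), and that bound can be far from the optimum. A small, rapidly oscillating perturbation of $f$ barely changes (1), yet it can determine the eigenvectors.

For Gaussian inputs this can be repaired. If $f$ is smoothed first, the resulting subspace competes with every sufficiently regular function of $k$ directions, whatever the labels are [3, 4]. The proofs use the fact that orthogonal projections of a standard Gaussian are independent. This fails for truncated Gaussians, for most Bayesian posteriors, and for uniform distributions on polytopes. We study the question that these examples raise: is efficient agnostic dimension reduction possible under *every* log-concave distribution?

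### 1.1 Subspace Selection and Conditional Covariance

Suppose that $V$ has been chosen so far and that we compete with a model $\phi(UX)$, where $U$ has $k$ rows. We measure how much of that model is missing by

$$S(V)=\mathbb E\,\mathrm{Cov}(UX\mid X_V).$$

For Gaussian inputs, this matrix records the angles between $U$ and $V$. For dependent inputs it also credits $V$ for predicting $UX$ nonlinearly.

We show that whenever the current residual correlates with $\phi(UX)$, greedy maximization of an auxiliary function of subspaces decreases a regularized log-determinant of $S(V)$. The auxiliary function does not depend on $U$, so one run makes progress against all competitors.

### 1.2 Informal Result and Related Work

**Theorem 1 (Dimension Reduction, Informal).** *Let $X$ be isotropic and log-concave, and let $y\in[-1,1]$ be arbitrary. Using density evaluations and label queries, one can find in time $\mathrm{poly}(n,1/\varepsilon,\log L)$ a subspace $V$ of dimension $\mathrm{poly}(k,1/\varepsilon,\log L,\log n)$ such that*

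$$\mathbb E\big(y-\mathbb E[y\mid X_V]\big)^2\le \mathbb E\big(y-\phi(UX)\big)^2+\varepsilon$$

*for every $U$ with $k$ orthonormal rows and every $L$-Lipschitz $\phi:\mathbb R^k\to[-1,1]$.*

The density need not be smooth, strongly log-concave, or a product.

**Related work:** The closest results are those of De, Mossel and Neeman [3] and of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [4]. Both assume Gaussian inputs and apply PCA to smoothed gradients. The dimension they retain behaves as

$$\mathrm{poly}(k,L,1/\varepsilon),$$

and [4] deduces an agnostic learner with running time $\mathrm{poly}(n)\,O(k)^{\mathrm{poly}(L/\varepsilon)}$. Theorem 1 removes the Gaussian assumption and improves the dependence on $L$ exponentially.

For non-Gaussian inputs, active subspace bounds involve the Poincaré constants of the conditional laws of $X$ given $X_V$. Teixeira Parente, Wallin and Wohlmuth [5] show that these can be unbounded even for independent exponential inputs. We use these constants only after whitening each conditional law separately, where Klartag's theorem [6] bounds them by $O(\log n)$. The remaining difficulty is to combine information from these different geometries into one subspace.

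Without queries, statistical query algorithms need complexity $n^{\mathrm{poly}(1/\varepsilon)}$ to learn even one halfspace agnostically under the Gaussian [7]. Robust learners that use random examples are known for structured classes of multi-index models. They cover Gaussian inputs [8], log-concave inputs [9], and inputs that are smooth relative to a Gaussian [10].

Several of our tools are borrowed.

- Refining a subspace in rounds appears in [8, 11].
- Our inner loop selects a leading eigenvector and refits, as in GECO [12]. Like Khanna, Elenberg, Dimakis and Negahban [13], we bound the contribution of $k$ directions by $k$ times that of the best one.
- Representing covariances by solving a Poisson equation is standard in Stein's method [14].
- The Markov chain we use is the proximal sampler [15, 16].
- Passing from small correlations to guarantees for many losses follows [17].

**Our contributions:** To our knowledge, we give the first polynomial-time agnostic dimension reduction for general log-concave inputs. There are two new steps. The first is a multiscale matrix that detects correlation with a $k$-index model at a cost polylogarithmic in $L$. The second is a greedy procedure that converts this matrix into a decrease of conditional covariance, with no assumption on the shapes of the conditional laws.

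## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\xi$ for a fresh standard Gaussian vector. The letter $C$ denotes a universal constant that may change from line to line. A distribution is *isotropic* if it has mean zero and identity covariance.

**Definition 1 (Poincaré Constant).** A distribution has Poincaré constant at most $\beta$ if $\mathrm{Var}\,h\le\beta\,\mathbb E|\nabla h|^2$ for all locally Lipschitz, square-integrable $h$. Its covariance is then at most $\beta I$.

We use the following known facts.

- **(F1)** Linear images, marginals and conditionals of log-concave densities are log-concave. Such densities decay exponentially. On the line, a log-concave density with variance $\sigma^2$ is at most $1/\sigma$ and has fourth central moment at most $C\sigma^4$ [18].
- **(F2)** A density proportional to a log-concave function times a Gaussian density of covariance $\tau I$ has Poincaré constant at most $\tau$ [19]. Poincaré constants are subadditive under convolution.
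- **(F3)** An isotropic log-concave distribution on $\mathbb R^d$ has Poincaré constant at most $C\log(2d)$ [6].

**Definition 2 (Slice Constant).** A *slice* of $X$ is the conditional law of $X_{V^\perp}$ given $X_V$, for a proper subspace $V$. We let $P\ge1$ be a known upper bound on the Poincaré constants of the slices, each placed in its own isotropic position.

**Remark 1.** By (F3) we may always take $P\le C\log(2n)$, and we do so. If the density is $e^{-\psi}$ with $\alpha I\preceq\nabla^2\psi\preceq\alpha'I$, then $\alpha'/\alpha$ is also a valid bound. Indeed, each slice then has Poincaré constant at most $1/\alpha$, and covariance at least $I/\alpha'$ by the Cramér–Rao inequality.

## 3 Setup

Let $X$ be isotropic and log-concave on $\mathbb R^n$. A query at $x$ returns an independent label $y\in[-1,1]$ with mean $f(x)$, where $f$ is any Borel function. We can evaluate the density of $X$ up to a constant factor. Time counts oracle calls and real arithmetic operations. We write $f_V=\mathbb E[f(X)\mid X_V]$.

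Fix $k\le n$, $L\ge1$ and $\varepsilon\in(0,1)$. Throughout, $U$ is a $k\times n$ matrix with orthonormal rows, and a *link* is an $L$-Lipschitz function $\phi:\mathbb R^k\to[-1,1]$. For a sufficiently small universal constant $c>0$, set

$$\rho=\frac{c^2\varepsilon^2}{kL^2},\qquad J=\Big\lceil\log_2\frac P\rho\Big\rceil,\qquad \eta=\frac{c\varepsilon}{Jk^3},$$

$$\zeta=\frac{c\varepsilon\eta^2}{JPk},\qquad \kappa=\frac{c^2\varepsilon^2\eta^2}{J^2P},\qquad \lambda=\frac{\kappa}{4k}.$$

We construct the auxiliary function in three steps.

**A substitute for the gradient.** Let $W$ be log-concave with Poincaré constant at most $\beta$, and regard $f$ as a function of $W$. Put $Z'=W+\zeta\sqrt\beta\,\xi$. Let $K$ be the Markov operator that draws $Z'$ given $W$ and then redraws $W$ given $Z'$. With $m=\lceil3\zeta^{-2}\ln(1/\zeta)\rceil$, define the *Stein vector*

$$s=\frac{\mathrm{Cov}\big(h(W),W\mid Z'\big)}{\sqrt{3\beta}},\qquad h=\sum_{l=0}^{m-1}K^lf. \tag{2}$$

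Lemma 3 shows that $\mathbb E|s|^2\le1$.

**A matrix on each slice.** Fix a proper subspace $V$. Write

$$Z=X_V,\qquad A=\mathrm{Cov}(X_{V^\perp}\mid Z),\qquad \bar A=\mathbb EA.$$

These matrices are positive definite on $V^\perp$, and we restrict $U$ to $V^\perp$ when multiplying by them. Let $\Sigma$ be an estimate of $A$ with $A\preceq\Sigma\preceq2A$, independent of $X$ given $Z$. Appendix A.5 constructs it. Put

$$\omega=(Z,\Sigma),\qquad W=\Sigma^{-1/2}X_{V^\perp}.$$

For $0\le j\le J$, let $\beta_j=2^{-j}P$. Let $Z_0$ be an empty observation, and let $Z_j=W+\sqrt{\beta_j}\,\xi$ for $j\ge1$. Given $(\omega,Z_j)$, the vector $W$ has Poincaré constant at most $\beta_j$. This follows from Definition 2 when $j=0$ and from (F2) otherwise.

Let $s_j$ be the Stein vector of this conditional law, with $\beta=\beta_j$, and set

$$N=\frac1{2(J+1)}\sum_{j=0}^J\Sigma^{1/2}\,\mathbb E[s_js_j^\top\mid\omega]\,\Sigma^{1/2},\qquad \tilde N=A^{-1/2}NA^{-1/2}.$$

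Then $\tilde N\succeq0$ and $\operatorname{tr}\tilde N\le1$.

**A function of subspaces.** For $E\subseteq V^\perp$, let $\Pi_E$ be the orthogonal projector onto $A^{1/2}E$. This projector varies with the slice. Define the gain and the residual matrix by

$$F(E)=\mathbb E\operatorname{tr}(\Pi_E\tilde N),\qquad R_E=\mathbb E\big[A^{1/2}(I-\Pi_E)\tilde N(I-\Pi_E)A^{1/2}\big].$$

The function $F$ is monotone and takes values in $[0,1]$.

### 3.1 Algorithms

We call symmetric estimates $\hat A,\hat R$ *accurate* if both $\hat A-\bar A$ and $\hat R-R_E$ lie between $-\frac\lambda{10}\bar A$ and $\frac\lambda{10}\bar A$.

> **Algorithm 1: Select$(V)$**
> 1. $E\gets\{0\}$.
> 2. Compute estimates $\hat A$ of $\bar A$ and $\hat R$ of $R_E$.
> 3. Find a nonzero $v\in V^\perp$ maximizing $v^\top\hat Rv/v^\top\hat Av$.
> 4. If the ratio is at most $\lambda/2$, return $E$.
> 5. Set $E\gets E+\mathrm{span}(v)$ and go to Step 2.

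> **Algorithm 2: Reduce$(k,L,\varepsilon)$**
> 1. $V_0\gets\{0\}$ and $t_{\max}\gets\lfloor4k\ln(1+1/\rho)/\kappa\rfloor+1$.
> 2. For $t=0,\dots,t_{\max}-1$, set $V_{t+1}\gets V_t+\mathrm{Select}(V_t)$. Stop early if $\mathbb R^n$ is reached.
> 3. Return the last subspace.

**Remark 2.** One might instead keep all large eigenvectors of $\mathbb EN$. The available bound on their number involves the operator norm of $A$, which we do not control as $V$ grows. Refitting within each slice replaces it by the bound $F\le1$.

## 4 Analysis

We first show that $N$ detects every $k$-index model that correlates with the residual. Recall that $S(V)=U\bar AU^\top\preceq I$, and define

$$\chi(V)=\operatorname{tr}\Big((S(V)+\rho I)^{-1}\,U\,\mathbb E[N]\,U^\top\Big).$$

**Theorem 2 (Detection).** *For every $U$ and every proper subspace $V$, if $\chi(V)\le\kappa$, then every link $\phi$ satisfies*

$$\big|\mathbb E[(y-f_V)\,\phi(UX)]\big|\le\varepsilon.$$

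The proof splits the correlation across the noise levels $\beta_j$. At level $j$, an observer who sees only $(\omega,Z_j)$ cannot resolve $UX$ much below relative scale $2^{-j/2}$. We may therefore smooth $\phi$ just below that scale. The resulting gradient bound contains $2^{j/2}$, which cancels against $\sqrt{\beta_j}$. As a result, $L$ affects only the number of levels. All proofs are in the appendix.

### 4.1 Greedy Improvement

We track progress against $U$ with

$$\Phi(V)=\ln\det\big(I+S(V)/\rho\big)\in\big[0,\ k\ln(1+1/\rho)\big].$$

**Theorem 3.** *If its estimates are accurate, Algorithm 1 returns a subspace $E$ with $\dim E\le C\lambda^{-1}\ln^2(1/\lambda)$. For every $U$,*

$$\Phi(V+E)\le\Phi(V)-\tfrac12\chi(V)+k\lambda.$$

Each selected direction increases $F$ by nearly $\lambda$, which bounds the number of steps. At termination, the residual matrix accounts for little of $\chi(V)$. The rest must come from linear predictability of $UX$ from $X_E$ within the slices.

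**Remark 3.** The algorithm cannot evaluate $\Phi$, since it does not know $U$. It maximizes $F$, which is redefined in every round. Theorem 3 relates these changing objectives to one fixed potential.

### 4.2 Approximation Guarantee

**Theorem 4.** *Algorithm 2 can be implemented in time $\mathrm{poly}(n,1/\varepsilon,\log(2L))$ so that the following hold with probability at least $0.99$.*

1. *Its output $V$ has dimension*
$$r\le C\,k^{14}P^2\varepsilon^{-8}\log^{11}(2kLP/\varepsilon).$$
2. *For every $U$, some iterate $V_t\subseteq V$ satisfies $|\mathbb E[(y-f_{V_t})\phi(UX)]|\le\varepsilon$ for all links $\phi$.*

**Remark 4.** The dimension depends on $n$ only through $P$. Any improvement of (F3) carries over. A constant bound, as in the Kannan–Lovász–Simonovits conjecture, removes $n$ altogether.

**Remark 5.** We have not optimized the exponents. For small $L$, a single noise level gives dimension $\tilde O(k^2L^4P^2/\varepsilon^4)$, in time polynomial in $n$, $L$ and $1/\varepsilon$. See Appendix A.6.

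## 5 Prediction Guarantees

Consider losses of the form

$$\ell(y,a)=\ell_0(y)+\ell_1(a)+y\,\ell_2(a),\qquad |\ell_2|\le1,$$

with $\ell_0,\ell_1$ bounded. Assume that $\ell_1(a)+z\ell_2(a)$ has a measurable minimizer $a_\ell(z)$ for $z\in[-1,1]$. This includes $\frac12(y-a)^2$ on $[-1,1]$ and the zero-one loss on $\{\pm1\}$.

Call a predictor $g(UX)$ *regular for $\ell$* if some link $\phi$ satisfies $\mathbb E|\ell_2(g(UX))-\phi(UX)|\le\varepsilon$.

**Theorem 5.** *Suppose that the conclusions of Theorem 4 hold.*

1. *For every such loss and every regular predictor,*
$$\mathbb E\,\ell\big(y,a_\ell(f_V)\big)\le\mathbb E\,\ell\big(y,g(UX)\big)+3\varepsilon.$$
2. *In additional time $\mathrm{poly}(n)\,(2(r+k)L/\varepsilon)^{O(r+1)}$, one can compute a lookup table $\hat f(X_V)$. With probability at least $0.99$, it satisfies all the inequalities in part 1 in place of $f_V$, with $3\varepsilon$ replaced by $C\varepsilon$.*

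Theorem 1 is part 1 for the squared loss, after rescaling $\varepsilon$.

The logarithmic dependence on $L$ admits rich competitors. A clipped ReLU network with first-layer rank $k$, depth $D$ and layer norms at most $B\ge1$ has $\log L\le D\log B$.

Every Boolean function of $M$ halfspaces in $UX$ is regular for the zero-one loss with $L=2M/\varepsilon$. To see this, multiply it by $\min(1,L\cdot\mathrm{dist})$, where $\mathrm{dist}$ is the distance to the nearest bounding hyperplane. The result is $L$-Lipschitz, and by (F1) it differs from the original with probability at most $2M/L$.

**Remark 6.** The predictor $f_V$ can be estimated at a typical point from $O(\varepsilon^{-2})$ queries on its slice. The table needs no further queries, but is more expensive to build. For fixed $k$ and $\varepsilon$, its cost is quasi-polynomial in $nL$. When $P$ is bounded, the cost is $\mathrm{poly}(n)\,2^{\mathrm{poly}(k,1/\varepsilon,\log L)}$.

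## 6 Conclusion

Agnostic dimension reduction with queries is possible in polynomial time under every log-concave distribution whose density can be evaluated. The dimension grows only polylogarithmically with the ambient dimension and with the Lipschitz constant of the competitor. Our error guarantee is additive. We do not know whether relative error, or dimension linear in $k$, is achievable in this generality.

## A Supplement

### A.1 Conditional laws of log-concave vectors

The bounds in the next lemma do not depend on the dimension of the conditioning variable.

**Lemma 1.** *Let $(T,Z)$ have a log-concave density, where $T\in\mathbb R^k$ and $Z$ may be empty. Put $S=\mathbb E\,\mathrm{Cov}(T\mid Z)$. Let $d(a)$ be the total variation distance between the laws of $(T+a,Z)$ and $(T,Z)$.*

*(a) If $k=1$, $S=1$ and $\sigma^2=\mathrm{Var}(T\mid Z)$, then $\Pr(\sigma\ge t)\le2\cdot4^{-t/8}$ for $t\ge8$.*

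*(b) $d(a)\le Ck\log(2k)\,|S^{-1/2}a|$.*

*(c) If $Z$ is empty, then $\min(1,|S^{-1/2}a|)\le C\,d(a)$.*

*Proof.* Let $p$ be the joint density, and define the overlap

$$O(a)=1-d(a)=\iint\min\{p(t,z),p(t+a,z)\}\,dt\,dz.$$

The integrand is log-concave in $(t,z,a)$, so $O$ is log-concave by Prékopa's theorem. It is even, and $O(0)=1$. Also $O=\mathbb E\,O_Z$, where $O_Z$ is the overlap for the conditional density $p(\cdot\mid Z)$.

(a) For $a>0$ we have

$$1-a/\sigma\le O_Z(a)\le4\sigma^2/a^2. \tag{3}$$

The lower bound holds because the conditional density is unimodal and at most $1/\sigma$. For the upper bound, split the integral midway between the two means and apply Chebyshev's inequality.

Thus $O(4)\le1/4$, and log-concavity gives $O(a)\le4^{-a/4}$ for $a\ge4$. If $\sigma\ge t$, then $O_Z(t/2)\ge1/2$. Hence $\Pr(\sigma\ge t)\le2O(t/2)$.

(b) By a linear change of variables, assume $S=I$. Let $\Lambda=\sup_{a\ne0}d(a)/|a|$. This is finite because $p$ is unimodal on lines and decays exponentially.

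Let $T'$ be an independent copy of $T$ given $Z$, and let $\Delta=T-T'$. For a unit vector $\theta$, we have $\mathbb E\langle\theta,\Delta\rangle^2=2$. Part (a) and (F1) give $\mathbb E\langle\theta,\Delta\rangle^4\le C$. By the Paley–Zygmund inequality, there is a universal $\alpha>0$ with

$$\Pr(|\langle\theta,\Delta\rangle|\ge1)\ge8\alpha. \tag{4}$$

Let $b=\alpha/(\Lambda\sqrt k)$. Adding a uniform point of $[0,b]^k$ to $T$ changes the joint law by at most $\alpha$ in total variation. It also makes every conditional density at most $b^{-k}$. Therefore

$$\Pr\big(p(T\mid Z)>2b^{-k}\big)\le2\alpha,$$

and the same holds for $T'$.

If two numbers are at most $2b^{-k}$, their product is at most $2b^{-k}$ times their minimum. So, after discarding an event of probability $4\alpha$, the density of $\Delta$ is at most $2b^{-k}O$. Moreover $\Pr(|\Delta|^2>2k/\alpha)\le\alpha$, and the ball of radius $\sqrt{2k/\alpha}$ has volume at most $C^k$. For $D=Ck\log(2+k\Lambda)\ge1$, we obtain

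$$\Pr\big(O(\Delta)<e^{-D}\big)\le5\alpha+2b^{-k}C^ke^{-D}\le6\alpha.$$

By (4), the symmetric convex set $\{O\ge e^{-D}\}$ has support function at least $1$ in every unit direction. It therefore contains the ball of radius $1/2$. Log-concavity gives $O(a)\ge e^{-2D|a|}$ on this ball, so $d(a)\le2D|a|$ everywhere. We have shown that $\Lambda\le Ck\log(2+k\Lambda)$, which implies $\Lambda\le Ck\log(2k)$.

(c) If $|S^{-1/2}a|\ge4$, project onto $S^{-1}a$ and use (3) to get $d(a)\ge3/4$. For other nonzero $a$, take $l=\lceil4/|S^{-1/2}a|\rceil$ and use $d(la)\le l\,d(a)$. ∎

### A.2 The Stein vector

Inequalities like the next one are known [6, 16]. We include the short proof.

**Lemma 2.** *Let $W$ be log-concave with Poincaré constant at most $\beta$, and let $Z'=W+\sqrt\tau\,\xi$. For every square-integrable $h$,*

$$\mathrm{Var}\,h(W)\le(2+\beta/\tau)\,\mathbb E\,\mathrm{Var}(h(W)\mid Z').$$

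*Proof.* By (F2), $\mathrm{Cov}(W\mid Z')\preceq\tau I$. Hence

$$|\mathrm{Cov}(h,W\mid Z')|^2\le\tau\,\mathrm{Var}(h\mid Z'). \tag{5}$$

The function $z\mapsto\mathbb E[h\mid Z'=z]$ has gradient $\tau^{-1}\mathrm{Cov}(h,W\mid Z'=z)$. The law of $Z'$ has Poincaré constant at most $\beta+\tau$. Thus $\mathrm{Var}\,\mathbb E[h\mid Z']\le(1+\beta/\tau)\,\mathbb E\,\mathrm{Var}(h\mid Z')$. Now apply the law of total variance. ∎

**Lemma 3.** *The vector $s$ in (2) satisfies $\mathbb E|s|^2\le1$. If $g(w)=G(Bw+b)$, where $|G|\le1$, $|\nabla G|\le L_1$ and $\|\nabla^2G\|\le2L_2$, then*

$$|\mathrm{Cov}(f,g)|\le L_1\sqrt{3\beta}\;\mathbb E|Bs|+4\zeta\beta L_2\|B\|_F^2+\zeta.$$

*Proof.* Put $\tau=\zeta^2\beta$. The operator $K$ is self-adjoint and positive semidefinite, and

$$\langle h_1,(I-K)h_2\rangle=\mathbb E\,\mathrm{Cov}(h_1,h_2\mid Z').$$

By Lemma 2, its norm on mean-zero functions is at most $1-\zeta^2/3$. With $\bar f=f-\mathbb Ef$, this gives

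$$\mathbb E\,\mathrm{Var}(h\mid Z')=\langle\bar f,(I-K^m)^2(I-K)^{-1}\bar f\rangle\le3/\zeta^2. \tag{6}$$

Together with (5), this proves $\mathbb E|s|^2\le1$.

Since $(I-K)h=\bar f-K^m\bar f$ and $\|K^m\bar f\|_2\le\zeta$, the quantities $\mathrm{Cov}(f,g)$ and $\mathbb E\,\mathrm{Cov}(h,g\mid Z')$ differ by at most $\zeta$.

Expand $g$ to first order about $\mathbb E[W\mid Z']$, and write $v=W-\mathbb E[W\mid Z']$. The linear term contributes at most $L_1\sqrt{3\beta}\,|Bs|$ to the conditional covariance. The remainder is at most $L_2|Bv|^2$ in absolute value. By (F2),

$$\mathbb E\big[|Bv|^4\mid Z'\big]\le\tau^2\|B\|_F^4+4\tau\,\mathbb E\big[|B^\top Bv|^2\mid Z'\big]\le5\tau^2\|B\|_F^4.$$

By Cauchy–Schwarz and (6), the remainder contributes at most $\sqrt{15}\,\zeta\beta L_2\|B\|_F^2$ in expectation. ∎

### A.3 Proof of Theorem 2

Write $S=S(V)$, $S_\rho=S+\rho I$, $S_Z=UAU^\top$ and $T=UX_{V^\perp}$. If $U(V^\perp)=\{0\}$, then $\phi(UX)$ is a function of $Z$, and the correlation is zero. Otherwise we regard $T$ as a vector in $U(V^\perp)$. Both $S$ and $S_Z$ are positive definite on that space, and we take their inverses there.

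Let

$$f_i=\mathbb E[f(X)\mid\omega,Z_i],\qquad D_i(\psi)=\mathbb E[(f(X)-f_i)\,\psi(UX)].$$

Then $f_0=f_V$, and we must bound $D_0(\phi)$. Let $\phi_*$ be the convolution of $\phi$ with $\mathcal N(0,\rho I)$. For $1\le j\le J$, let $\phi_j$ be its convolution with $\mathcal N(0,\Gamma_j)$, where

$$\Gamma_j=\rho I+\eta^22^{-j}S.$$

Telescoping gives

$$\begin{aligned}D_0(\phi)={}&D_0(\phi-\phi_*)+D_J(\phi_*)\\&+\sum_{j=1}^J\mathbb E\big[(f_j-f_{j-1})\,(\phi_*-\phi_j)(UX)\big]\\&+\sum_{j=1}^J\big[D_{j-1}(\phi_j)-D_j(\phi_j)\big].\end{aligned}\tag{7}$$

We bound the three lines in turn.

*First line.* We have $|\phi-\phi_*|\le L\sqrt{k\rho}$. Also $\mathrm{Cov}(W\mid\omega,Z_J)\preceq\beta_JI\preceq\rho I$, and $\phi_*$ is $L$-Lipschitz. Therefore

$$|D_J(\phi_*)|\le L\sqrt{\rho\,\mathbb E\operatorname{tr}(U\Sigma U^\top)}\le L\sqrt{2k\rho}.$$

The first line is at most $4L\sqrt{k\rho}$ in absolute value.

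*Second line.* Fix $j$ and $i\in\{j-1,j\}$. Given $\omega$, let $d_{\omega,i}(a)$ be the total variation distance between $(T+a,Z_i)$ and $(T,Z_i)$. Lemma 2, applied to linear functions, gives

$$\mathbb E[\mathrm{Cov}(T\mid\omega,Z_i)\mid\omega]\succeq S_Z/(2+2^i).$$

For $i=0$ this is immediate. Lemma 1(b) then yields

$$d_{\omega,i}(a)\le\min\big(1,M|S_Z^{-1/2}a|\big),\qquad M=Ck\log(2k)\,2^{j/2}.$$

By Lemma 1(c), the right side is at most $C$ times the distance between the laws of $T+Ma$ and $T$ given $Z$. Average over $Z$ and apply Lemma 1(b) to the pair $(T,Z)$. This gives

$$\mathbb E_\omega\,d_{\omega,i}(a)\le Ck^2\log^2(2k)\,2^{j/2}|S^{-1/2}a|.$$

Now $\phi_j(u)=\mathbb E_a\phi_*(u+a)$ for $a\sim\mathcal N(0,\eta^22^{-j}S)$, and $\mathbb E|S^{-1/2}a|\le\eta2^{-j/2}\sqrt k$. Since $f_i$ is a function of $(\omega,Z_i)$ bounded by $1$,

$$\big|\mathbb E[f_i\,(\phi_*-\phi_j)(UX)]\big|\le2\,\mathbb E_a\mathbb E_\omega\,d_{\omega,i}(a)\le Ck^3\eta.$$

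The second line is at most $CJk^3\eta$ in absolute value.

*Third line.* Again let $i\in\{j-1,j\}$. Apply Lemma 3 conditionally on $(\omega,Z_i)$, with

$$G(v)=\mathbb E\,\phi\big(\Gamma_j^{1/2}(v+\xi)\big),\qquad B=\Gamma_j^{-1/2}U\Sigma^{1/2},\qquad b=\Gamma_j^{-1/2}UZ.$$

The function $G$ is the standard Gaussian smoothing of a function bounded by $1$. Differentiating the Gaussian kernel shows that we may take $L_1=L_2=1$.

Since $\Gamma_j\succeq\eta^22^{-j}S_\rho$ and $\beta_i\le2^{1-j}P$, we have

$$\beta_i\Gamma_j^{-1}\preceq2P\eta^{-2}S_\rho^{-1}.$$

Also $\mathbb E\operatorname{tr}(S_\rho^{-1}U\Sigma U^\top)\le2k$. Writing $\chi_i=\mathbb E|S_\rho^{-1/2}U\Sigma^{1/2}s_i|^2$, we get

$$|D_i(\phi_j)|\le\frac{\sqrt{6P\chi_i}}{\eta}+\frac{16\zeta Pk}{\eta^2}+\zeta.$$

By definition, $\sum_i\chi_i=2(J+1)\chi(V)$. Hence $\sum_i\sqrt{\chi_i}\le(J+1)\sqrt{2\chi(V)}$.

Substituting the three bounds into (7),

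$$|D_0(\phi)|\le C\left(L\sqrt{k\rho}+Jk^3\eta+\frac{J\sqrt{P\chi(V)}}{\eta}+\frac{J\zeta Pk}{\eta^2}\right).$$

When $\chi(V)\le\kappa$, each term in parentheses is at most $c\varepsilon$. Taking $c$ small enough proves the theorem. ∎

### A.4 Proof of Theorem 3

*Number of steps.* Suppose that $v$ is added, and scale it so that $v^\top\bar Av=1$. Accuracy gives $v^\top R_Ev\ge\lambda/4$. Put

$$b=(I-\Pi_E)A^{1/2}v,\qquad \sigma^2=v^\top Av.$$

Then $b^\top\tilde Nb\le|b|^2\le\sigma^2$ and $\mathbb E[b^\top\tilde Nb]=v^\top R_Ev$. Adding $v$ increases the projector by $bb^\top/|b|^2$. For every $t>0$, therefore,

$$F(E+\mathrm{span}(v))-F(E)=\mathbb E\frac{b^\top\tilde Nb}{|b|^2}\ge\frac{\lambda/4-\mathbb E[\sigma^2\mathbf 1_{\sigma>t}]}{t^2}.$$

Apply Lemma 1(a) to $(\langle v,X\rangle,Z)$. It shows that $t=C\ln(1/\lambda)$ makes the numerator at least $\lambda/8$. Since $0\le F\le1$, the bound on $\dim E$ follows.

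*Decrease of the potential.* At termination, accuracy gives $R_E\preceq\lambda\bar A$. Put

$$H=S_\rho^{-1/2}U,\qquad \Delta=\mathbb E\big[UA^{1/2}\Pi_EA^{1/2}U^\top\big].$$

Split $I=(I-\Pi_E)+\Pi_E$ and use $\tilde N\preceq I$ to get

$$\begin{aligned}\chi(V)&=\mathbb E\|HA^{1/2}\tilde N^{1/2}\|_F^2\\&\le2\operatorname{tr}(HR_EH^\top)+2\,\mathbb E\|HA^{1/2}\Pi_E\|_F^2\\&\le2k\lambda+2\operatorname{tr}(S_\rho^{-1}\Delta).\end{aligned}$$

Given $Z$, the best affine predictor of $UX$ from $X_E$ has error covariance $UA^{1/2}(I-\Pi_E)A^{1/2}U^\top$. The conditional expectation has no larger error covariance. Hence $S(V+E)\preceq S(V)-\Delta$. Concavity of $\ln\det$ now gives

$$\Phi(V+E)\le\Phi(V)-\operatorname{tr}(S_\rho^{-1}\Delta)\le\Phi(V)-\tfrac12\chi(V)+k\lambda.\qquad∎$$

### A.5 Implementation

We first assume exact samples from the conditional laws in Section 3, and then remove this assumption.

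**Lemma 4.** *Accurate estimates can be computed with failure probability $\delta$ in time $\mathrm{poly}(n,J,1/\zeta,1/\lambda,1/\delta)$.*

*Proof.* Fix $Z$ and a small $\gamma>0$. After whitening, the slice has bounded fourth moments in every direction. By Chebyshev's inequality, the empirical covariance of $\mathrm{poly}(n/\gamma)$ slice samples lies between $(1-\gamma)A$ and $(1+\gamma)A$, except with probability $\gamma$.

Let $\Sigma$ be $4/3$ times such an estimate, using the same sample size throughout the run. In Section 3, the law of $\Sigma$ given $Z$ is this law conditioned on $A\preceq\Sigma\preceq2A$. Each actual draw is within total variation $\gamma$ of that law. Let $A'$ be a second, independent empirical covariance.

Next we estimate $N$ given $\omega$. In the setting of (2), condition on $Z'$ and draw independent points $W_0,W'$. Run the chain $K$ from $W_0$, and query labels $y_0,\dots,y_{m-1}$ along it. Set

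$$\hat s=(3\beta)^{-1/2}(W_0-W')\sum_{l<m}y_l.$$

Then $\mathbb E[\hat s\mid Z']=s$ and $\mathbb E[|\hat s|^2\mid Z']\le m^2n$. The symmetrized outer product of two conditionally independent copies is an unbiased estimate of $ss^\top$. Its expected squared Frobenius norm is at most $m^4n^2$.

For each $j$, average these products over polynomially many draws of $(Z_j,Z')$. This gives $N'$ with $-\gamma A\preceq N'-N\preceq\gamma A$, except with probability $\gamma$.

If the columns of $B$ form a basis of $E$, then

$$R_E=\mathbb E[QNQ^\top],\qquad Q=I-AB(B^\top AB)^{-1}B^\top.$$

Form $Q'$ using $A'$. In coordinates where $A=I$ and $B$ is orthonormal, $\|Q'-Q\|\le C\gamma$. So $Q'N'Q'^\top-QNQ^\top$ lies between $-C\gamma A$ and $C\gamma A$.

Finally, $0\preceq QNQ^\top\preceq A$, and Lemma 1(a) gives $\mathbb E(\operatorname{tr}\bar A^{-1}A)^2\le Cn^2$. By Chebyshev's inequality, averages of $A$ and $QNQ^\top$ over $M=\lceil Cn^2/(\lambda^2\delta)\rceil$ draws of $\omega$ are within $\pm\frac\lambda{20}\bar A$ of their means, except with probability $\delta/2$. Take $\gamma=\lambda\delta/(CM)$ and average $A'$ and $Q'N'Q'^\top$ instead. ∎

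*Sampling from density evaluations.* We use polynomial-time rounding and sampling of log-concave densities [18, 20] in the following form. Suppose that we can evaluate a log-concave $q$ on $\mathbb R^d$ and know $x_0$, $D$ and $r_0\le1\le R$ such that

$$q(x)\ge q(x_0)/4\ \text{ for }|x-x_0|\le r_0,\qquad q(x)\le q(x_0)\,e^{D-|x-x_0|/R}\ \text{ for all }x. \tag{8}$$

Then we can sample within total variation $\gamma$ in time $\mathrm{poly}(d,D,\log(R/r_0),1/\gamma)$.

An isotropic log-concave density $p$ satisfies (8) at $x_0=0$, with $D$, $R$ and $1/r_0$ polynomial in $n$. It also has $p(0)\le e^{\mathrm{poly}(n)}$ [18]. This lets us sample $X$.

Every other law we sample is $p$ restricted to a slice and multiplied by at most two Gaussian factors. Take $x_0$ to be the point that generated the conditioning observations. Its marginal law is that of $X$. The following hold except with probability $O(\gamma)$.

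- By Markov's inequality, $|x_0|^2\le n/\gamma$, and the noise vectors satisfy $|\xi|^2\le n/\gamma$.
- The value $p(x_0)$ is at least $\gamma$ divided by the volume of the ball of radius $\sqrt{n/\gamma}$.
- We have $p\ge p(x_0)/2$ on a ball of radius $\gamma/\mathrm{poly}(n)$ about $x_0$. Indeed, Lemma 1(b) gives $\Pr(p(X+a)<p(X)/2)\le Cn\log(2n)|a|$. Apply this in the $2n$ signed coordinate directions and use log-concavity.
- We have $\Sigma\succeq A\succeq(\gamma/n)^CI$. Indeed, Lemma 1(b) and (c) give $\mathbb E\min(1,|A^{-1/2}a|)\le Cn\log(2n)|a|$ for $a\in V^\perp$. Apply Markov's inequality along an orthonormal basis.

The noise variances are at least $\zeta^2\beta_J$. These bounds therefore give (8) with $D$, $R$ and $\log(1/r_0)$ polynomial in $n$, $J$, $1/\zeta$ and $1/\gamma$. Choose $\gamma$ much smaller than the reciprocal of the total number of samples. The simulated and exact runs can then be coupled to agree with probability $0.999$.

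### A.6 Proof of Theorem 4

Stop Algorithm 1 if it exceeds the step bound in Theorem 3. The number of estimates is then polynomial. By Appendix A.5, all of them are accurate with probability at least $0.99$, in the stated time.

On this event,

$$r\le C\,t_{\max}\lambda^{-1}\ln^2(1/\lambda)\le Ck^2J^3/\kappa^2,$$

since $\ln(1+1/\rho)$ and $\ln(1/\lambda)$ are both $O(J)$. Substituting $\kappa=c^4\varepsilon^4/(J^4k^6P)$ proves part 1.

For part 2, fix $U$. If some $V_t$ equals $\mathbb R^n$, its residual correlations vanish. Otherwise, suppose that $\chi(V_t)>\kappa$ for every $t<t_{\max}$. Theorem 3 then decreases $\Phi$ by at least $\kappa/4$ in each round. The total decrease exceeds $k\ln(1+1/\rho)$, which is impossible. So $\chi(V_t)\le\kappa$ for some $t$, and Theorem 2 applies. ∎

*The variant in Remark 5.* Put $\rho_0=c^2\varepsilon^2/(kL^2)$, and use the parameters

$$J=0,\qquad\rho=1,\qquad\zeta=\frac{c\varepsilon\rho_0}{Pk},\qquad\kappa=\frac{c^2\varepsilon^2}{L^2P},\qquad\lambda=\frac\kappa{4k}.$$

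Apply Lemma 3 to $G=\phi*\mathcal N(0,\rho_0I)$, with $B=U\Sigma^{1/2}$, $L_1=L$ and $L_2=1/\rho_0$. Since $S+I\preceq2I$, we have $\mathbb E|Bs_0|^2\le4\chi(V)$. Hence $|D_0(\phi)|\le C\big(c\varepsilon+L\sqrt{P\chi(V)}\big)$, which gives Theorem 2 for these parameters. The remaining proofs are unchanged and yield $r\le Ck^2\kappa^{-2}\ln^2(k/\kappa)$.

### A.7 Proof of Theorem 5

*Part 1.* The function $\underline\ell(z)=\min_a[\ell_1(a)+z\ell_2(a)]$ is concave. Choose $V_t$ for $U$ as in Theorem 4, and abbreviate $g=g(UX)$. Regularity gives $|\mathbb E[(y-f_{V_t})\ell_2(g)]|\le3\varepsilon$. Therefore

$$\begin{aligned}\mathbb E\,\ell(y,g)+3\varepsilon&\ge\mathbb E\,\ell_0(y)+\mathbb E[\ell_1(g)+f_{V_t}\ell_2(g)]\\&\ge\mathbb E\,\ell_0(y)+\mathbb E\,\underline\ell(f_{V_t})\\&\ge\mathbb E\,\ell_0(y)+\mathbb E\,\underline\ell(f_V)=\mathbb E\,\ell(y,a_\ell(f_V)).\end{aligned}$$

The last inequality is Jensen's, since $V_t\subseteq V$.

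*Part 2.* If $r=0$, estimate $\mathbb Ey$. Otherwise choose an orthonormal basis adapted to $V_0\subseteq V_1\subseteq\dots\subseteq V$. Partition each of these spaces into cubes of side

$$b=\frac{c\varepsilon}{r\,(L+(r+k)^2)}.$$

The partition of $V$ refines those induced by the earlier spaces.

Fix $U$, its iterate $V_t$, and a link $\phi$. Let $q_1$ be the density of $X_{V_t}$, and let $q_\phi(z)=q_1(z)\,\mathbb E[\phi(UX)\mid X_{V_t}=z]$. Apply Lemma 1(b) to the marginal of $X$ on the sum of $V_t$ and the row space of $U$. For $q\in\{q_1,q_\phi\}$ and $a\in V_t$, it gives

$$\|q(\cdot+a)-q\|_1\le\big(L+C(r+k)^2\big)|a|.$$

Let $\bar q$ be the average of $q$ over each cube. Averaging one coordinate at a time shows that

$$\|q-\bar q\|_1\le2r\sup_{|a|\le b}\|q(\cdot+a)-q\|_1\le\varepsilon/2.$$

Since $|\bar q_\phi|\le\bar q_1$, it follows that

$$\mathbb E\big|\mathbb E[\phi(UX)\mid X_{V_t}]-\mathbb E[\phi(UX)\mid\text{cube}]\big|\le\|q_\phi-\bar q_\phi\|_1+\|q_1-\bar q_1\|_1\le\varepsilon.$$

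Conditional expectations are self-adjoint, so $|\mathbb E[(y-\mathbb E[y\mid\text{cube}])\phi(UX)]|\le2\varepsilon$. The argument of part 1 now applies to the conditional mean $f^\square$ of $y$ on the cubes of $V$. It gives excess risk at most $4\varepsilon$.

All but $\varepsilon$ of the probability lies in the cubes meeting the ball of radius $\sqrt{r/\varepsilon}$. There are at most $M=(C\sqrt{r/\varepsilon}/b)^r$ of them. Draw $\lceil M/\varepsilon^2\rceil$ labeled examples. Let $\hat f$ be the empirical mean on each of these cubes, and zero on empty cubes and elsewhere.

A cube of probability $\pi$ contributes at most $C\varepsilon\sqrt{\pi/M}$ to the expected $L^1$ error. By Cauchy–Schwarz and Markov's inequality, $\mathbb E|\hat f-f^\square|\le C\varepsilon$ with probability at least $0.99$. Finally, since $|\ell_2|\le1$, using $a_\ell(\hat f)$ in place of $a_\ell(f^\square)$ increases the risk by at most $2\,\mathbb E|\hat f-f^\square|$, for every loss at once. ∎
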